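# EMPIRICAL PROCESSES UNDER A TWO-PART MIXING CONDITION

Claude

*Autonomous unpublished manuscript*

Consider a strictly stationary sequence of random vectors. Suppose that covariances between its past and its future at distance $n$ are at most $r_n$ times the product of the $L_2$-norms plus $a_n$ times the product of the supremum norms, with $r_n$ and $a_n$ nonincreasing. We prove that if $\sum r_n/n$ and $\sum a_n$ converge, then the sequential empirical process converges weakly to a Gaussian limit, and does so conditionally on almost every past. For each such pair of sequences for which one of the series diverges, there is a counterexample.

*Key words and phrases.* Empirical processes, strong mixing, $\rho$-mixing, two-part mixing, quenched convergence.

## 1. Introduction and main theorem

Throughout, $\{\xi_n: n\in\mathbb Z\}$ is a strictly stationary sequence in $\mathbb R^d$ with marginal distribution function $F$. Its past and future $\sigma$-fields are $\mathscr M_{-\infty}^0=\sigma(\xi_i:i\le 0)$ and $\mathscr M_n^\infty=\sigma(\xi_i:i\ge n)$. The strong mixing and maximal correlation coefficients are

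$$\alpha_n=\sup|P(A\cap B)-P(A)P(B)|,\qquad \rho_n=\sup|\operatorname{Corr}(X,X')|.\tag{1.1}$$

Here $A$ and $X$ are $\mathscr M_{-\infty}^0$-measurable, $B$ and $X'$ are $\mathscr M_n^\infty$-measurable, and $X,X'$ are square integrable. Ordering $\mathbb R^d$ coordinatewise, put $g_t(x)=I(x\le t)-F(t)$ and

$$Y_n(u,t)=n^{-1/2}\sum_{1\le i\le nu}g_t(\xi_i),\qquad 0\le u\le1,\ t\in\mathbb R^d.\tag{1.2}$$

Deo [9] carried Theorem 22.1 of Billingsley [2] over from $\varphi$-mixing to strong mixing, as follows.

**Theorem (Deo).** *Let $d=1$, let $F$ be continuous and concentrated on $[0,1]$, and suppose that $\sum n^2\alpha_n^{1/2-\tau}<\infty$ for some $0<\tau<\frac12$. Then $Y_n(1,\cdot)$ converges weakly to a continuous centered Gaussian process with covariance $\sum_{k\in\mathbb Z}E\,g_s(\xi_0)g_t(\xi_k)$.*

Later work followed two separate lines. Under the strong mixing rate $\alpha_n=O(n^{-c})$, Yoshihara [19] required $c>3$, Shao and Yu [17] required $c>1+\sqrt2$, and Rio [16, Chapter 7] reached $c>1$. Bücher [5] treated the sequential multivariate process for $c>1$. For general function classes under geometric mixing, see Dedecker, Kroll, Merlevède and Wendler [6].

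Under $\rho$-mixing, logarithmic rates suffice. Shao and Yu [17] work on the line with $\sum\rho_n/n<\infty$, and Ben Hariz [1] treats function classes. Neither of the two kinds of hypothesis implies the other.

We use an assumption weaker than both. Let $\{r_n\}$ and $\{a_n\}$ be nonincreasing sequences of nonnegative numbers such that, for every $n\ge1$,

$$|\operatorname{Cov}(X,X')|\le r_n\|X\|_2\|X'\|_2+a_n\|X\|_\infty\|X'\|_\infty\tag{1.3}$$

for all bounded $X$ and $X'$ measurable with respect to $\mathscr M_{-\infty}^0$ and $\mathscr M_n^\infty$ respectively. The idea of a two-part assumption is due to Bradley and Peligrad [4], who used one for real partial sums. We determine exactly which rates in (1.3) guarantee convergence of the empirical process.

**Theorem 1.** *Let $d$ and $F$ be arbitrary, and suppose that (1.3) holds with*

$$\sum r_n/n<\infty,\qquad \sum a_n<\infty.\tag{1.4}$$

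(i) *The limit $\Gamma(s,t)=\lim_n E\,Y_n(1,s)Y_n(1,t)$ exists. The processes $Y_n$ converge weakly in $\ell^\infty([0,1]\times\mathbb R^d)$ to a tight centered Gaussian process $Y$ with*

$$E\,Y(u,s)Y(u',t)=\min(u,u')\,\Gamma(s,t).$$

*If $F$ is continuous, almost all paths of $Y$ are continuous.*

(ii) *For almost every past, the same convergence holds under the conditional distribution given $\mathscr M_{-\infty}^0$.*

As a condition on the rates, (1.4) cannot be weakened.

**Theorem 2.** *Let $\{r_n\}$ and $\{a_n\}$ be nonnegative and nonincreasing, and suppose that one of the series in (1.4) diverges. Then there is a stationary, strongly mixing sequence of uniform variables on $[0,1]$ which satisfies (1.3) and for which $\{Y_n(1,\frac12)\}$ is not tight.*

Inequality (1.3) always holds with $(r_n,a_n)=(0,4\alpha_n)$, and also with $(r_n,a_n)=(\rho_n,0)$. The two extreme cases of Theorem 1 are therefore $\sum\alpha_n<\infty$ and $\sum\rho_n/n<\infty$. They include the convergence results for distribution functions quoted above, and in the first case $\Gamma$ is given by Deo's series.

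Theorem 1 also covers sequences far from both cases. In Section 3 we give one with $\rho_n=1$ for all $n$ and with $\alpha_n$ at least of order $(\log n)^{-2}$. The closest predecessor of part (ii) that we know is the quenched invariance principle of Dedecker, Merlevède and Peligrad [7] for real partial sums.

The proof of Theorem 1 occupies Section 2. Its main new ingredient is Lemma 2, which shows that a logarithmic loss in the second moment of a subadditive functional does not carry over to its far tail. We also use Ibragimov's dyadic induction [11], a Rademacher–Menshov bound in the manner of [16, Proposition 7.1], and a form of Ossiander's chaining with truncation [14]. Theorem 2 follows from the examples in Section 3.

## 2. Proof of Theorem 1

We assume (1.3) and (1.4) throughout this section. Constants $C$ depend only on $d$, $\{r_n\}$ and $\{a_n\}$. For an interval $J$ of integers and a bounded Borel function $f$, write

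$$S_J(f)=\sum_{i\in J}\{f(\xi_i)-Ef(\xi_0)\},\qquad S_n=S_{(0,n]},\qquad v_n(f)=n^{-1}ES_n(f)^2.$$

Let $B_0=\{1\}$ and $B_j=(2^{j-1},2^j]$ for $j\ge1$. Put $B_j'=1-B_j$, $\ell_j=|B_j|$ and

$$\varepsilon_k=2^{-k}\sum_{j=0}^k\ell_j\,(r_{\ell_j}+\ell_ja_{\ell_j}).$$

Monotonicity and Cauchy's condensation test give

$$\sum\varepsilon_k<\infty,\qquad r_n=O(1/\log n),\qquad a_n=O(1/n).\tag{2.1}$$

Suppose that, for $j\le k$, the variables $X_j$ and $X_j'$ are functions of the observations indexed by $B_j$ and $B_j'$ respectively, are bounded by $2\ell_j$, and have second moments at most $\gamma\ell_j$. The distance from $B_i'$ to $B_j$ is at least $\max(\ell_i,\ell_j)$. Hence (1.3) gives

$$\sum_{i,j\le k}|\operatorname{Cov}(X_i',X_j)|\le2\sum_{i\le j\le k}\{\gamma r_{\ell_j}(\ell_i\ell_j)^{1/2}+4a_{\ell_j}\ell_i\ell_j\}\le C(1+\gamma)2^k\varepsilon_k.\tag{2.2}$$

**Lemma 1.** *For $|f|\le1$ we have $v_n(f)\le C$, and $v_n(f)$ converges to a limit $v(f)$ uniformly in $f$. Among such functions, $\sup_nv_n(f)\to0$ as $Ef(\xi_0)^2\to0$.*

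**Proof.** Let $\gamma_k=\max_{j\le k}v_{2^j}$. Applying (2.2) to the sums over $B_j$ and $B_j'$ gives

$$|v_{2^{k+1}}-v_{2^k}|\le C(1+\gamma_k)\varepsilon_k.$$

Thus $1+\gamma_{k+1}\le(1+\gamma_k)(1+C\varepsilon_k)$. It follows that $\gamma_k\le C$ and that $v_{2^k}$ converges uniformly to some $v$. The binary expansion of $n$ and Minkowski's inequality now give $v_n\le C$ for all $n$.

For $p,q\le2^k$, apply (2.2) to the sums over $B_j'\cap(-p,0]$ and $B_j\cap(0,q]$. This gives

$$|ES_{p+q}^2-ES_p^2-ES_q^2|\le C2^k\varepsilon_k.$$

Using the binary expansion again,

$$|ES_n^2-nv|\le\sum_{2^k\le n}2^k(|v_{2^k}-v|+C\varepsilon_k)=o(n),$$

uniformly in $f$. The last assertion follows from uniform convergence and the bound $v_n(f)\le nEf(\xi_0)^2$. ∎

Call a family $V(J)$, indexed by finite intervals of integers, *subadditive* if it has the following properties:

- $V(J)$ is a measurable function of $(\xi_i)_{i\in J}$, and the function depends only on $|J|$;
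- $0\le V(J)\le2|J|$;
- $V(J\cup J')\le V(J)+V(J')$ for adjacent intervals $J,J'$.

We write $V_n=V((0,n])$.

**Lemma 2.** *There is a function $\eta$, depending only on $\{r_n\}$ and $\{a_n\}$ and tending to $0$ at infinity, with the following property. Let $V$ be subadditive, $L=2^N$ and $\Lambda\ge1$, and suppose that $EV_{2^k}^2\le\Lambda2^k$ for $0\le k\le N$. Then*

$$E[V_L^2;\ V_L>\lambda\Lambda L^{1/2}]\le\eta(\lambda)L,\qquad\lambda\ge1.\tag{2.3}$$

**Proof.** For $x\ge0$ and $b>0$ let $\psi(x,b)=x^2/(x+b)$. This function increases in $x$, decreases in $b$, and is at most $\min(x,x^2/b)$. It also satisfies

$$\psi(x+x',b+b')\le\psi(x,b)+\psi(x',b'),\qquad \psi(x,b/c)\le c\,\psi(x,b)\quad(c\ge1),\tag{2.4}$$

the first inequality by Cauchy–Schwarz.

Set $b_k=2^{(k-N)/4}\lambda\Lambda L^{1/2}$. For $|J|=2^k\le L$ define

$$W(J)=\psi(V(J),b_k),\qquad e_k=2^{-k}EW(J)^2,\qquad\gamma_k=\max_{j\le k}e_j.$$

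Fix $k<N$. Let $W^-$, $W^+$ and $W$ be the values on $(-2^k,0]$, on $(0,2^k]$ and on their union. Since $b_{k+1}\ge b_k+b_k/6$, (2.4) gives both $W\le W^-+6W^+$ and $W\le W^++6W^-$. Squaring the smaller of these bounds, we obtain

$$W^2\le(W^-)^2+(W^+)^2+47\,W^-W^+.\tag{2.5}$$

The thresholds attached to $B_0,\dots,B_k$ have sum at most $7b_k$. So (2.4) also gives

$$W^+\le7\sum_{j\le k}W(B_j),\qquad W^-\le7\sum_{j\le k}W(B_j').$$

For $|J|=2^j$ we have $EW(J)\le\Lambda2^j/b_j=\lambda^{-1}2^{(3j-N)/4}$. Hence each of the two sums has mean at most $C\lambda^{-1}2^{(3k-N)/4}$. Their covariance is bounded by (2.2) with $\gamma=\gamma_k$. Taking expectations in (2.5) therefore yields

$$e_{k+1}\le e_k+C(1+\gamma_k)\varepsilon_k+C\lambda^{-2}2^{(k-N)/2}.\tag{2.6}$$

Since $e_0\le4$, it follows from (2.1) and (2.6) that $\gamma_N\le C$.

Since $b_k\ge\lambda$ and $V_{2^k}\le 2^{k+1}$, we also have $e_k\le16\cdot8^k\lambda^{-2}$. Use this at $k=\min(q,N)$ and sum (2.6) from there. For every integer $q\ge0$ we get

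$$e_N\le C\Big(8^q\lambda^{-2}+\sum_{k\ge q}\varepsilon_k\Big).$$

The infimum of the right side over $q$ tends to $0$ as $\lambda\to\infty$. Finally, $\psi(x,b_N)\ge x/2$ for $x>b_N$, so the left side of (2.3) is at most $4Le_N$. ∎

We may assume from now on that each coordinate of $\xi_0$ is uniform on $(0,1)$. To see this, let $F_l$ be the $l$th marginal of $F$, let $\chi_n$ be independent uniform variables independent of $\{\xi_n\}$, and put

$$\tilde\xi_n^{(l)}=(1-\chi_n)F_l(\xi_n^{(l)}-)+\chi_nF_l(\xi_n^{(l)}).$$

These variables are uniform, and $\xi_n^{(l)}=F_l^{-1}(\tilde\xi_n^{(l)})$ almost surely. The past and future of $\{\tilde\xi_n\}$ are conditionally independent given $\{\xi_n\}$, so taking conditional expectations shows that (1.3) is preserved. Almost surely,

$$Y_n(u,t)=\tilde Y_n(u,F_1(t_1),\dots,F_d(t_d))\quad\text{for all }u,t.$$

Thus (i) reduces to the uniform case with $t\in[0,1]^d$. So does (ii), because we shall prove it for an arbitrary sub-$\sigma$-field of the past.

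A *box* is a product of intervals $(s_l,t_l]\subset(0,1]$. A *slab* is a box in which at most one side differs from $(0,1]$. We regard $S_J$ as a signed measure. It is dominated by the measure

$$T_J(A)=\sum_{i\in J}\{I(\xi_i\in A)+P(\xi_0\in A)\}.$$

If $A_1,\dots,A_q$ are disjoint, apply Lemma 1 to $\sum\pm I_{A_i}$ and average over the signs. This gives

$$\sum_iES_J(A_i)^2\le C|J|.\tag{2.7}$$

Now define

$$U(J)=\sup_{\mathscr R}\Big(\sum_{R\in\mathscr R}S_J(R)^2\Big)^{1/2},\qquad V(J)=\max_{J'\subset J}U(J'),\tag{2.8}$$

where $\mathscr R$ runs over finite families of disjoint boxes and $J'$ over subintervals. By right continuity, these suprema and the later ones may be restricted to rational endpoints, so they are measurable. Both $U$ and $V$ are subadditive. Unless stated otherwise, $V$ now denotes the family (2.8).

**Lemma 3.** $EV_{2^k}^2\le C(k+1)^{2d+2}2^k$.

**Proof.** Let $|J|=2^k$ and divide the cube into cells of side $2^{-k}$. For $R\in\mathscr R$, let $R^\circ$ be the union of the cells contained in $R$. It is a disjoint union of at most $(2k+2)^d$ products $Q$ of dyadic intervals of length at least $2^{-k}$, and different boxes $R$ use different $Q$. The set $R\setminus R^\circ$ is covered by at most $2d$ of the $d2^k$ grid slabs $H$ of width $2^{-k}$. Cauchy–Schwarz and the disjointness of the boxes give

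$$U(J)^2\le2(2k+2)^d\sum_QS_J(Q)^2+4d\sum_HT_J(H)^2.$$

The boxes $Q$ form $(k+1)^d$ partitions of the cube, and $T_J(H)=S_J(H)+2$. By (2.7), $EU(J)^2\le C(k+1)^{2d}2^k$.

Every subinterval of $(0,2^k]$ is a disjoint union of at most $2k+2$ dyadic intervals of integers. Hence $V_{2^k}^2\le(2k+2)\sum U(J')^2$, the sum being over all dyadic $J'\subset(0,2^k]$. Taking expectations proves the lemma. ∎

We next introduce blocks. Let $n=2^K$ with $K$ large, and define $m=2^h$, $L$, $g$ and $J_i$ by

$$K^{8d+9}\le m<2K^{8d+9},\qquad L=n/m,\qquad g=L/m^2,\qquad J_i=((i-1)L,\ iL-g].$$

A *block variable* $X$ is a bounded measurable function of the observations indexed by $J_1$. Its translate to $J_i$ is denoted by $X_i$, and we put

$$M(X)=\max_{q\le m}\Big|\sum_{i=1}^q(X_i-EX)\Big|.$$

Clearly $M(X+X')\le M(X)+M(X')$. Also,

$$M(X)\le\sum_{i=1}^mX_i'+mEX'\le M(X')+2mEX'\qquad\text{if }|X|\le X'.\tag{2.9}$$

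**Lemma 4.** *Let $p\ge2$ be a power of $2$. For all sufficiently large $K$, every block variable with $|X|\le\beta$ and $mEX^2\le\beta^2$ satisfies $\|M(X)\|_p\le C_p\beta$. Neither $C_p$ nor the threshold for $K$ depends on $X$ or $\beta$.*

**Proof.** After centering and scaling, we may assume that $EX=0$, $|X|\le1$ and $mEX^2\le1$. Write $r=r_g$ and $a=a_g$. By (2.1), $r=O(1/K)$ and $a=O(m^3/n)$, while $h=O(\log K)$. Therefore

$$rh^c\to0,\qquad am^c\to0\qquad\text{for every fixed }c.\tag{2.10}$$

Let $M_k=\max_{q\le2^k}|X_1+\dots+X_q|$ and $x_k(p)=2^{h-k}EM_k^p$. We show by induction on $p$ that $x_k(p)\le C_p$ for all $k\le h$. The case $k=h$ is the lemma.

For $p=2$ we use Proposition 2.3 of Peligrad and Utev [15]. For any centered, square integrable stationary sequence, it states that

$$\|M_k\|_2\le2^{k/2}\Big(2\|X_1\|_2+(1+\sqrt2)\sum_{j<k}2^{-j/2}\|G_j\|_2\Big),$$

where $G_j=E(X_1+\dots+X_{2^j}\mid X_i,\ i\le0)$. By (1.3),

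$$\|G_j\|_2^2=\operatorname{Cov}(G_j,\ X_1+\dots+X_{2^j})\le rEM_j^2+am^2.$$

So $x=\max_{k\le h}x_k(2)^{1/2}$ satisfies $x\le2+3hr^{1/2}x+3h(am^3)^{1/2}$. By (2.10), $x\le3$ for large $K$.

To pass from $p$ to $2p$, note that for $y,z\ge0$ and $0<\delta\le1$,

$$(y+z)^{2p}\le(1+C_p\delta)(y^{2p}+z^{2p})+C_p\delta^{-p}y^pz^p.$$

This is checked by distinguishing whether or not $\min(y,z)\le\delta\max(y,z)$. Now $M_{k+1}\le M_k+M_k'$, where $M_k'$ is formed from the next $2^k$ blocks, and (1.3) gives

$$E(M_kM_k')^p\le(EM_k^p)^2+rEM_k^{2p}+am^{2p}.$$

Take $\delta=(h-k)^{-2}$ and use the induction hypothesis. For $k<h$ we obtain

$$x_{k+1}(2p)\le\{1+C_p(h-k)^{-2}+C_ph^{2p}r\}\,x_k(2p)+C_p(h-k)^{2p}(2^{k-h}+am^{2p+1}).$$

By (2.10), the product over $k<h$ of the factors in braces is bounded, and so is the sum of the last terms. Since $x_0(2p)\le1$, the induction is complete. ∎

**Proof of Theorem 1.** In Steps 1–4 we take $n=2^K\to\infty$.

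*Step 1: reduction to blocks.* Introduce the block variables $Z(t)=S_{J_1}((0,t])$ and $D=V(J_1)$, so that $|Z(t)|\le D\le V_L$. Put

$$\beta_j=2^{-j/8}n^{1/2},\qquad0\le j\le2h.$$

The smallest of these levels is $\beta_{2h}=m^{1/4}L^{1/2}$. By Lemma 3, we may apply Lemma 2 with $\Lambda=CK^{2d+2}$ and $\lambda=m^{1/4}/\Lambda\to\infty$. This gives

$$E[D^2;\ D>\beta_{2h}]\le E[V_L^2;\ V_L>\beta_{2h}]=o(L).\tag{2.11}$$

In particular, for each fixed $\kappa>0$,

$$mE[D;\ D>\kappa n^{1/2}]\le mE[V_L;\ V_L>\kappa n^{1/2}]=o(n^{1/2}).\tag{2.12}$$

For all $k\le n$ and all $t$,

$$\Big|S_k((0,t])-\sum_{1\le i\le k/L}Z_i(t)\Big|\le\sum_{i=1}^mV((iL-g,iL])+\max_{1\le i\le m}V(((i-1)L,iL]).\tag{2.13}$$

By Lemma 3, the sum on the right has mean at most $CK^{d+1}(n/m)^{1/2}=o(n^{1/2})$. By (2.12), the maximum has mean at most $\kappa n^{1/2}+o(n^{1/2})$ for every $\kappa>0$. So the right side of (2.13) has mean $o(n^{1/2})$.

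We record a consequence for single increments. Fix $\kappa>0$, and let $f=I_{(0,t]}-I_{(0,s]}$ satisfy $\sup_kv_k(f)\le\kappa^2$. Lemma 4 applies to $X=\{Z(t)-Z(s)\}I(D\le\kappa n^{1/2})$ with $\beta=2\kappa n^{1/2}$. Together with (2.9), (2.12) and (2.13), it gives

$$\max_{k\le n}|S_k(f)|\le M(X)+\Xi_n,\qquad\|M(X)\|_4\le C\kappa n^{1/2},\qquad E\,\Xi_n=o(n^{1/2}),\tag{2.14}$$

where $\Xi_n\ge0$ does not depend on $s$ or $t$.

*Step 2: choice of grids.* For a slab $H$ let $\Delta(H)=\sup_{R\subset H}|S_{J_1}(R)|$, the supremum being over boxes. Define

$$\omega(H)=\sup_{R\subset H}ES_{J_1}(R)^2+E[\Delta(H)^2;\ D>\beta_{2h}]+K^{-2d-2}E\Delta(H)^2.$$

For disjoint slabs we have $\sum\Delta(H)^2\le D^2$. Hence $\sum\omega(H)\le CL$, by (2.7), (2.11) and Lemma 3.

The function $\omega$ is monotone and vanishes on the empty slab. It is also continuous in the endpoints. Indeed, adjoining a slab $H'$ of width $\delta$ changes the square root of each of its three terms by at most $\|T_{J_1}(H')\|_2\le2L\delta^{1/2}$.

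Move along a coordinate axis from $0$ to $1$, making a cut whenever $\omega$ of the current slab reaches $2^{-j}L$. This produces at most $C2^j$ cuts. Let $\Pi_j$ consist of $0$, $1$ and all cuts made in any direction at levels $0,\dots,j$. These sets are nonrandom and nested, and $|\Pi_j|\le C2^j$.

A slab between consecutive points of $\Pi_j$ will be called a *$j$-slab*. Every $j$-slab satisfies

$$\omega(H)\le2^{-j}L.\tag{2.15}$$

Let $\pi_jt$ be obtained by rounding each coordinate of $t$ down to $\Pi_j$. If $\pi_jt\le s\le t$, then $(0,s]\setminus(0,\pi_jt]$ is a disjoint union of at most $d$ boxes, each contained in a $j$-slab.

*Step 3: chaining.* Fix $j_0$, and take $K$ so large that $2h>j_0$. Let $A_j=\{\beta_{j+1}<D\le\beta_j\}$ for $j<2h$, and let $A_{2h}=\{D\le\beta_{2h}\}$. Telescoping on each of these events gives

$$\begin{aligned}Z(t)-Z(\pi_{j_0}t)={}&\{Z(t)-Z(\pi_{j_0}t)\}I(D>\beta_{j_0})\\&+\sum_{j=j_0+1}^{2h}\{Z(\pi_jt)-Z(\pi_{j-1}t)\}I(D\le\beta_j)\\&+\sum_{j=j_0}^{2h}\{Z(t)-Z(\pi_jt)\}I(A_j).\end{aligned}\tag{2.16}$$

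We bound $E\sup_tM(\cdot)$ for each term. The first term contributes $o(n^{1/2})$, by (2.9) and (2.12). For the others, fix a power of two $p\ge16d$.

Let $X$ be the $j$th term of the first sum. Then $|X|\le2\beta_j$, and (2.15) gives $mEX^2\le d^22^{1-j}n\le2d^2\beta_j^2$. As $t$ varies there are at most $C2^{jd}$ such variables. By Lemma 4,

$$E\sup_tM(X)\le C2^{jd/p}\beta_j\le C2^{-j/16}n^{1/2}.\tag{2.17}$$

The $j$th term of the second sum is bounded in absolute value by a sum of at most $d$ variables $X'=\Delta(H)I(A_j)$, where $H$ is a $j$-slab. These satisfy $0\le X'\le\beta_j$.

If $j<2h$, then $P(A_j)\le L/\beta_{j+1}^2$ by (2.11), and $EX'^2\le2^{-j}L$ by (2.15). Cauchy–Schwarz gives

$$mEX'\le2^{-j/2}n/\beta_{j+1}\le2\beta_j.$$

If $j=2h$, we use the third term of $\omega$ instead:

$$mEX'\le mK^{d+1}(2^{-2h}L)^{1/2}=K^{d+1}L^{1/2}\le\beta_{2h}.$$

In both cases $mEX'^2\le\beta_j\,mEX'\le2\beta_j^2$. There are at most $C2^j$ slabs to consider. So (2.9) and Lemma 4 give the bound (2.17) for this term too.

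Put $\Theta_n=\sup_{u,t}|Y_n(u,t)-Y_n(u,\pi_{j_0}t)|$. The left side of (2.16) is centered. Summing over $j$ and using (2.13), we conclude that

$$\limsup_{K\to\infty}E\Theta_n\le C2^{-j_0/16}.\tag{2.18}$$

*Step 4: equicontinuity.* Let $w(y,\delta)$ be the supremum of $|y(u,s)-y(u',t)|$ over pairs of points at distance less than $\delta$ in the maximum norm. Take $\delta$ to be a negative power of $2$. The map $\pi_{j_0}$ has at most $N_0=C2^{j_0d}$ level sets, a bound independent of $n$.

For each pair of level sets containing points $s,t$ with $|s-t|<\delta$, choose one such pair of points. Every increment of $Y_n$ in the space variable over a distance less than $\delta$ is within $4\Theta_n$ of the increment over a chosen pair. The corresponding functions $f$ satisfy $Ef(\xi_0)^2\le d\delta$. By Lemma 1, (2.14) applies to them with some $\kappa=\kappa(\delta)$ tending to $0$ with $\delta$.

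Every increment in the time variable is within $2\Theta_n$ of one taken at one of the at most $N_0$ points $\pi_{j_0}t$. For such a point, split $(0,n]$ into $1/\delta$ equal intervals. On each of them apply (2.14) with $s=0$, $\kappa=C$ and $n\delta$ in place of $n$. The expected modulus in $u$ at this point is then at most

$$3n^{-1/2}\{C\delta^{-1/4}(n\delta)^{1/2}+\delta^{-1}o(n^{1/2})\}\le C\delta^{1/4}+o(1).$$

Altogether,

$$\limsup_{K\to\infty}Ew(Y_n,\delta)\le C\{2^{-j_0/16}+N_0^2\kappa(\delta)+N_0\delta^{1/4}\}.$$

For a general $n$, let $n'$ be the least power of $2$ with $n'\ge n$. Then

$$Y_n(u,t)=(n'/n)^{1/2}\,Y_{n'}(un/n',t),\tag{2.19}$$

so that $w(Y_n,\delta)\le\sqrt2\,w(Y_{n'},\delta)$. Letting $\delta\to0$ and then $j_0\to\infty$, we obtain

$$\lim_{\delta\to0}\limsup_{n\to\infty}Ew(Y_n,\delta)=0.\tag{2.20}$$

*Step 5: finite-dimensional distributions.* Let $|f|\le1$. The family $|S_J(f)|$ is subadditive, so Lemmas 1 and 2 show that $\{2^{-k}S_{2^k}(f)^2\}$ is uniformly integrable. Since $\sum_{2^k\le n}2^{k/2}\le4n^{1/2}$, the binary expansion of $n$ gives

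$$\|(|S_n(f)|-4\lambda n^{1/2})_+\|_2\le4n^{1/2}\sup_k\|(2^{-k/2}|S_{2^k}(f)|-\lambda)_+\|_2.$$

Hence $\{S_n(f)^2/n\}$ is uniformly integrable. The sequence is also strongly mixing, because $\alpha_n\le r_n+a_n$.

By Denker's theorem [8], a centered, stationary, strongly mixing sequence with $ES_n^2/n\to v>0$ and $\{S_n^2/n\}$ uniformly integrable satisfies $n^{-1/2}S_n\Rightarrow N(0,v)$. Thus $n^{-1/2}S_n(f)\Rightarrow N(0,v(f))$, the case $v(f)=0$ being immediate.

Normalized sums over disjoint time intervals are asymptotically independent. Indeed, removing $\lceil n^{1/4}\rceil$ terms from each changes it by $o(1)$, and $\alpha_n\to0$. The limit $\Gamma$ exists by Lemma 1 and polarization. The Cramér–Wold device now gives the finite-dimensional convergence.

Together with (2.20), this yields weak convergence to a process with continuous paths on $[0,1]^{d+1}$; see [18, Section 1.5]. Part (i) is proved.

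*Step 6: conditioning on the past.* Let $E_0$ denote conditional expectation given a sub-$\sigma$-field of $\mathscr M_{-\infty}^0$. For $n=2^K$ put $q=2^{\lfloor K/3\rfloor}$, and let $Y_n'$ be $Y_n$ with its first $q$ summands omitted. Then $\sup|Y_n-Y_n'|\le qn^{-1/2}\to0$.

Consider the following countable collection of functionals $G$, each bounded by $1$ and Lipschitz for the supremum norm. It contains $\min(1,w(\cdot,\delta))$ for rational $\delta>0$. For each finite set of rational points, it also contains a countable convergence-determining class of Lipschitz functions of the values at those points.

Apply (1.3) with $X'=G(Y_n')$ and with $X$ equal to the sign of $E_0X'-EX'$. This gives

$$E|E_0G(Y_n')-EG(Y_n')|\le r_q+a_q,$$

which is summable in $K$. By part (i), it follows that almost surely $E_0G(Y_{2^K})\to EG(Y)$ for all $G$ in the collection.

So, for almost every past, $Y_{2^K}$ is asymptotically equicontinuous under the conditional law and has the correct finite-dimensional limits at rational points. It therefore converges weakly to $Y$.

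Fix such a past. Every sequence of integers tending to infinity has a subsequence along which $n/n'\to c$ for some $c\in[\frac12,1]$. By (2.19), $Y_n$ converges along this subsequence to $c^{-1/2}Y(c\,\cdot,\cdot)$, which has the law of $Y$. This proves (ii). ∎

## 3. Examples

The first two constructions prove Theorem 2. They are in the spirit of known examples for partial sums: see [12, Chapter V] for Gaussian sequences, and [3], [10] for strong mixing. The third construction combines them.

In proving Theorem 2 we may decrease the sequence whose series diverges, as long as it stays nonincreasing and the series still diverges. We may therefore assume that this sequence is at most $1$ and tends to $0$. The examples are then strongly mixing.

**A Gaussian sequence.** Let $1\ge r_1\ge r_2\ge\dots\ge0$. Put $c_0=1$ and $c_{\pm k}=r_k/(8k)$ for $k\ge1$. Young's inequality [20] states that $\sum_{k=1}^Nk^{-1}\cos k\lambda\ge-1$ for all $N$ and $\lambda$. Summation by parts then gives $\sum_{|k|\le N}c_ke^{ik\lambda}\ge\frac34$. Hence there is a centered stationary Gaussian sequence $\{\zeta_n\}$ with covariances $c_k$, and

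$$\operatorname{Var}\Big(\sum x_i\zeta_i\Big)\ge\tfrac34\sum x_i^2$$

for finite linear combinations. By Hilbert's inequality,

$$\Big|\operatorname{Cov}\Big(\sum_{i\ge0}x_i\zeta_{-i},\sum_{j\ge0}y_j\zeta_{n+j}\Big)\Big|\le\frac{r_n}8\sum_{i,j\ge0}\frac{|x_iy_j|}{i+j+1}\le\frac{\pi r_n}8\|x\|_2\|y\|_2.$$

For Gaussian sequences the maximal correlation equals the supremum over linear combinations [13]. Thus $\rho_n\le\pi r_n/6\le r_n$. With $\Phi$ the standard normal distribution function, the uniform variables $\xi_n=\Phi(\zeta_n)$ satisfy (1.3), whatever $\{a_n\}$ is.

Write $I(x\le0)-\frac12=-(2\pi)^{-1/2}x+R(x)$. The Hermite expansion of $R$ has no terms of degree $0$ or $1$, so $|\operatorname{Cov}(R(\zeta_0),R(\zeta_k))|\le c_k^2$. Consequently $n^{-1/2}\sum_{i=1}^nR(\zeta_i)$ is bounded in $L_2$. If $\sum r_n/n=\infty$, the variance of the Gaussian variable $n^{-1/2}\sum_{i=1}^n\zeta_i$ tends to infinity. Hence $\{Y_n(1,\frac12)\}$ is not tight.

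**A sequence with long runs.** Let $p_0=1$, and let $p_k\ge0$ satisfy $\sum_{k\ge1}2^kp_k\le\frac16$. Select each interval of integers $[i,i+2^k)$ independently with probability $p_k$, and give the intervals independent uniform marks. Assign the site $n$ to the longest selected interval containing it, taking the leftmost in case of a tie. Let $\xi_n$ be the mark of this interval and $2^{\nu_n}$ its length. The sequence $\{(\xi_n,\nu_n)\}$ is stationary, and $\xi_n$ is uniform.

The probability that some selected interval contains both $0$ and $n$ is at most

$$q_n=\sum_{2^k>n}2^kp_k.$$

Deleting all such intervals makes the past and the future independent, and changes nothing outside an event of probability at most $q_n$. Therefore $\{(\xi_n,\nu_n)\}$ satisfies

$$|\operatorname{Cov}(X,X')|\le6q_n\|X\|_\infty\|X'\|_\infty.\tag{3.1}$$

Now let $1\ge a_n\downarrow0$ with $\sum a_n=\infty$, and choose $2^kp_k=(a_{2^k}-a_{2^{k+1}})/6$ for $k\ge1$. Then $6q_n\le a_n$, so (1.3) holds. Moreover,

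$$\sum_{k\ge1}4^kp_k\ge\tfrac1{12}\sum_{k\ge1}2^ka_{2^k}=\infty.$$

Let $N_J$ be the number of sites of $(0,n]$ assigned to the interval $J$. A selected interval of length $2^k\ge2$ meets another selected interval at least as long with probability at most $\sum_{j\ge k}2^{j+1}p_j\le\frac13$. If it meets none, it receives all of its sites. The ergodic theorem thus gives

$$\liminf_{n\to\infty}n^{-1}\sum_JN_J^2\ge\tfrac23\sum_{k\ge1}4^kp_k=\infty\quad\text{a.s.}$$

Given the selected intervals, $2n^{1/2}Y_n(1,\frac12)=\sum_J\pm N_J$ with independent symmetric signs. By the Paley–Zygmund inequality, its square is at least $\frac14\sum N_J^2$ with conditional probability at least $\frac3{16}$. So $\{Y_n(1,\frac12)\}$ is not tight. This completes the proof of Theorem 2. ∎

**A sequence that needs both parts of the condition.** Take $\{\zeta_n\}$ from the first construction with $r_n=(\log(n+2))^{-2}$. Independently, take $\{\nu_n\}$ from the second with $p_k=8^{-k}/2$ for $k\ge1$, so that $6q_n\le4n^{-2}$. Define

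$$\xi_n=\nu_n+\Phi(\zeta_n).$$

This variable has a continuous distribution and determines both $\nu_n$ and $\zeta_n$. Conditioning on the whole sequence $\nu$, we have

$$\operatorname{Cov}(X,X')=E\operatorname{Cov}(X,X'\mid\nu)+\operatorname{Cov}(E(X\mid\nu),E(X'\mid\nu)).$$

The first term is at most $r_n\|X\|_2\|X'\|_2$ in absolute value, and (3.1) applies to the second. Hence (1.3) and (1.4) hold with $a_n=4n^{-2}$. The same argument applies to any instantaneous function of two independent stationary sequences, one with $\sum\rho_n/n<\infty$ and the other with $\sum\alpha_n<\infty$.

The sequence $\{\xi_n\}$ is not $\rho$-mixing. Fix $n$, and let $A=\{\nu_0\ge k\}$ and $B=\{\nu_n\ge k\}$. Then $P(A)=P(B)$ is of exact order $4^{-k}$, whereas $P(A\setminus B)\le n\sum_{j\ge k}p_j=O(8^{-k})$. The correlation of the two indicators tends to $1$ as $k\to\infty$. Thus $\rho_n=1$ for every $n$.

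Its strong mixing rate is at best logarithmic. The sums of $\zeta_i$ over $(-n,0]$ and over $[n,2n)$ have variances $O(n)$ and covariance at least $n^2c_{3n}=nr_{3n}/24$. Two centered jointly Gaussian variables with correlation $\varrho$ are both positive with probability $\frac14+(2\pi)^{-1}\arcsin\varrho$. Therefore $\alpha_n\ge c(\log(n+2))^{-2}$ for some $c>0$.

Thus Theorem 1 applies to this sequence, although it is not $\rho$-mixing and has no polynomial strong mixing rate.

## References

[1] Ben Hariz, S. (2005). Uniform CLT for empirical process. *Stochastic Process. Appl.* **115** 339–358.

[2] Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

[3] Bradley, R. C. (1997). On quantiles and the central limit question for strongly mixing sequences. *J. Theoret. Probab.* **10** 507–555.

[4] Bradley, R. C. and Peligrad, M. (1986). Invariance principles under a two-part mixing assumption. *Stochastic Process. Appl.* **22** 271–289.

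[5] Bücher, A. (2015). A note on weak convergence of the sequential multivariate empirical process under strong mixing. *J. Theoret. Probab.* **28** 1028–1037.

[6] Dedecker, J., Kroll, M., Merlevède, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

[7] Dedecker, J., Merlevède, F. and Peligrad, M. (2014). A quenched weak invariance principle. *Ann. Inst. H. Poincaré Probab. Statist.* **50** 872–898.

[8] Denker, M. (1986). Uniform integrability and the central limit theorem for strongly mixing processes. In *Dependence in Probability and Statistics* (E. Eberlein and M. S. Taqqu, eds.). Birkhäuser, Boston.

[9] Deo, C. M. (1973). A note on empirical processes of strong-mixing sequences. *Ann. Probab.* **1** 870–875.

[10] Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30** 63–82.

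[11] Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* **20** 135–141.

[12] Ibragimov, I. A. and Rozanov, Yu. A. (1978). *Gaussian Random Processes.* Springer, New York.

[13] Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* **5** 204–208.

[14] Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15** 897–919.

[15] Peligrad, M. and Utev, S. (2005). A new maximal inequality and invariance principle for stationary sequences. *Ann. Probab.* **33** 798–815.

[16] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin. (French edition, 2000.)

[17] Shao, Q.-M. and Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. *Ann. Probab.* **24** 2098–2127.

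[18] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[19] Yoshihara, K. (1975). Billingsley's theorems on empirical processes of strong mixing sequences. *Yokohama Math. J.* **23** 77–83.

[20] Young, W. H. (1913). On a certain series of Fourier. *Proc. London Math. Soc.* (2) **11** 357–366.
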